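\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ctot}{C_{\mathsf{tot}}}
\newcommand{\Cexp}{C_{\mathsf{exp}}}
\newcommand{\Copt}{C_{\mathsf{opt}}}
\newcommand{\Cind}{C_{\mathsf{ind}}}
\newcommand{\Cls}{C_{\mathsf{ls}}}

\title{The price of independent sampling for stable function recovery with nonuniform evaluation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

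\begin{document}
\maketitle

\begin{abstract}
We study the expected cost of recovering a function on $(-1,1)^d$ in the polynomial space of a lower set $\Lambda \subset \bbN^d$ of size $n$, when an evaluation at $(t_1,\ldots,t_d)$ costs $\sum_{j \leq s} (1-t_j^2)^{-\alpha}$. Recovery must be quasi-best in $L^2$ and stable under bounded adversarial noise, with a fixed, sufficiently large constant. For $d=1$, Adcock argued that weighted least squares with i.i.d.\ samples has near-optimal cost, and asked for a multivariate extension. We show that near-optimality can fail as soon as $d \geq 2$ and $\alpha > 1$. For $\alpha > 1/2$, we prove that the least cost of any adaptive, randomized method is of order $\sum_{j \leq s} \sum_{\nu \in \Lambda} \nu_j^{2\alpha-1}$. It is attained by least squares on clusters of dependent points. For $\alpha > 1$ and fixed $d$, well-conditioned i.i.d.\ least squares, with the usual weights and the best sampling measure, exceeds this cost for the worst $\Lambda$ by the factor $n^{(1-1/\alpha)(1-1/d)}$ if $s = d$ and $n^{1-1/\alpha}$ if $s < d$. If $s = 1$ and $d$ may grow with $n$, then the loss $n^{1-1/\alpha}$ applies to every estimator based on independent samples. All three factors are sharp up to $\log n$.
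\end{abstract}

\section{Introduction}

A basic task in computational science is to approximate a function $f : D \to \bbR$ in a given $n$-dimensional subspace $\cP \subset L^2_{\varrho}(D)$ from data
\begin{equation}\label{data}
y_i = f(x_i) + e_i, \quad i = 1,\ldots,m,
\end{equation}
at points of one's choosing. When all evaluations cost the same, little is lost by choosing the points independently. A weighted least-squares fit to $O(n \log n)$ i.i.d.\ points, drawn with density proportional to the Christoffel function of $\cP$, is accurate and stable \cite{CM,HD} (see \cite{AdcockReview} for a survey). Dependent points remove the logarithm \cite{CP,DC}, and no more than that can be saved.

\subsection{Independent sampling with nonuniform evaluation costs}

Adcock \cite{Adcock} recently considered the case where evaluating $f$ at $x$ has a cost $c(x)$, which may be unbounded. He retained i.i.d.\ sampling and weighted least squares, and gave a general recipe for the sampling measure. One picks a subdomain $\Omega$ with bounded \emph{Remez constant}, so that elements of $\cP$ extrapolate stably from $\Omega$ to $D$, and samples densely enough to dominate the Christoffel function on $\Omega$. For univariate polynomials and $c(t) = (1-t^2)^{-\alpha}$, $\alpha > 1/2$, this led to an expected cost $O(n^{2\alpha} \log n)$, which he argued to be essentially optimal. He expected the results to carry over to several variables, and posed this as an open problem.

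In this paper we determine how far that approach can be improved. Within its own framework there is little room, since the recipe turns out to be necessary for good conditioning. The framework itself, however, can be more expensive than necessary by a power of $n$, already in two variables. We find this power exactly.

\subsection{Setup}\label{ss:setup}

Let $(D,\varrho)$ be a probability space, $\nm{\cdot}$ be the norm of $L^2_{\varrho}(D)$ and $c : D \to (0,\infty)$. Functions are real-valued and defined everywhere, and all maps and events are assumed measurable. Let $\cP$ have dimension $n$ and contain the constants, and write $f_n$ for the orthogonal projection of $f$ onto $\cP$.

A \emph{method} uses a random seed to select finitely many points, receives the data \eqref{data} and returns some $\hat f \in L^2_{\varrho}(D)$. Each point, and the decision to stop, may depend on the earlier data. We call the method \emph{$\kappa$-stable} if, for each square-integrable $f$, with probability at least $3/4$,
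\begin{equation}\label{stable}
\nm{f - \hat f} \leq \kappa \left( \nm{f - f_n} + \nm{e}_{\infty} \right) \quad \text{for all noise vectors } e.
\end{equation}
Its total cost is $\Ctot = \sum_i c(x_i)$, and its expected cost is $\Cexp = \sup_f \bbE(\Ctot)$, computed with $e = 0$.

A \emph{design} is a finite random family of points $x_i$ and weights $w_i > 0$, chosen without reference to $f$, such that
\begin{equation}\label{design}
\nm{g}^2_w := \sum_i w_i |g(x_i)|^2 \quad \text{satisfies} \quad \bbE \nm{g}^2_w \leq \nm{g}^2, \quad \forall g \in L^2_{\varrho}(D).
\end{equation}
Its least-squares estimator minimizes $\sum_i w_i |y_i - p(x_i)|^2$ over $p \in \cP$. For $\theta \geq 1$, the design is \emph{$\theta$-conditioned} for $\cP$ if, with probability at least $7/8$,
\begin{equation}\label{cond}
\nm{p} \leq \theta \nm{p}_w, \quad \forall p \in \cP.
\end{equation}
The estimator is then $5\theta$-stable (Lemma \ref{l:stable}). An \emph{i.i.d.\ design} consists of $m$ i.i.d.\ points with some density $v$ with respect to $\varrho$, and the weights $w_i = 1/(m v(x_i))$. These are the designs used in \cite{Adcock}.

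For fixed $\kappa \geq 5$ we compare three quantities $\Copt \leq \Cind \leq \Cls$. They are the infima of $\Cexp$ over the following classes.
\begin{itemize}
\item $\Copt$: all $\kappa$-stable methods.
\item $\Cind$: all $\kappa$-stable methods that use a fixed number of independent points, with laws $\mu_i \ll \varrho$ fixed in advance. The laws need not be equal and the estimator is arbitrary.
\item $\Cls$: least squares with a $(\kappa/5)$-conditioned i.i.d.\ design.
\end{itemize}

Condition \eqref{stable} is stronger in two respects than the bounds stated in \cite[Thms.\ 3 and 4]{Adcock}. The noise is measured by $\nm{e}_{\infty}$ instead of the larger $\nm{e}_2$, and the constant may not grow with $n$. The general recipe of \cite[\S 3.3]{Adcock} meets both requirements, because it yields \eqref{cond} with $\theta$ proportional to the Remez constant. Our lower bounds for $\Cls$ and $\Cind$ rely on conditioning and on noise, respectively. We do not claim them for estimators that need only be accurate on exact data.

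\subsection{Motivations and related work}

The application behind \cite{Adcock} is surrogate modelling for parametric differential equations, where the solver slows down as certain parameters approach critical values. Such problems are multivariate, and they are commonly treated with polynomial spaces indexed by lower sets \cite{ABW}. This is the setting of our main example.

A second motivation is the question of when i.i.d.\ information is nearly as good as optimal information \cite{KU,SU}. Polynomial losses are known for a \emph{prescribed} distribution of points. Examples are the univariate results of \cite{APS,PTK,XZ}, on which the optimality argument of \cite{Adcock} rests, and an example in \cite{CDKU} for Christoffel sampling in a kernel space. In those cases a change of distribution removes the loss. Our lower bounds hold for all sampling measures. Lower bounds with nonuniform query costs have also been proved for a different problem, finite-sum convex optimization \cite{Mohri}.

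Several of our tools are borrowed. Coupling an expensive evaluation with cheaper ones is the idea behind multilevel methods \cite{Giles,HNTW}. We realize it for a single model through classical Richardson extrapolation (see \cite{Oates} for a recent account), applied to the distance from the boundary. The random halving in Lemma \ref{l:CS} is due to Dolbeault and Cohen \cite{DC}. Bounding the performance of adaptive methods by means of a Gaussian prior is a standard technique of information-based complexity \cite{TWW}.

\subsection{Contributions and outline}

In \S \ref{s:background} we collect background and introduce the main example: polynomials indexed by a lower set $\Lambda \subset \bbN^d$, with a cost that blows up with exponent $\alpha$ in $s$ of the $d$ variables. In \S \ref{s:general} we prove two lower bounds for arbitrary subspaces. One of them, Theorem \ref{t:converse}, is a converse to the recipe of \cite{Adcock}.

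In \S \ref{s:poly} we treat the main example, for fixed $\kappa \geq 10 \cdot 9^s$. Let $k_j = \max_{\nu \in \Lambda} \nu_j$ and
\begin{equation}\label{AB}
A(\Lambda) = \sum_{j=1}^{s} \sum_{\nu \in \Lambda} \nu_j^{2\alpha-1}, \qquad
B(\Lambda) = \sum_{j=1}^{s} k_j^{2\alpha-2} \sum_{\nu \in \Lambda} \nu_j .
\end{equation}
Theorem \ref{t:opt} shows that $\Copt$ is of order $A(\Lambda)$ for $\alpha > 1/2$, with constants depending only on $\alpha$, $s$ and $\kappa$. Theorem \ref{t:ls} shows that, for $\alpha > 1$ and fixed $d$, $\Cls$ is of order $B(\Lambda)$ up to a factor $\log n$. Corollary \ref{c:gap} gives the worst-case ratio of the two. Finally, Theorem \ref{t:ind} exhibits, for $\alpha > 1$, $s = 1$ and $d$ of order $n$, a lower set for which $\Copt$ is of order $n$, while $\Cind$ is at least of order $n^{2-1/\alpha}/\log n$. Open problems are listed in \S \ref{s:conclusions}.

\section{Background and main example}\label{s:background}

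The Christoffel function of a finite-dimensional space $V$ is $\cK_V(x) = \sup \{ |g(x)|^2 : g \in V,\ \nm{g} = 1 \}$. It equals the sum of the squares of any orthonormal basis, so its integral is $\dim V$. We write $\cK = \cK_{\cP}$. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the implied constants depend. We omit them inside proofs.

\subsection{Conditioning and Christoffel sampling}

The next two lemmas are known in substance \cite{CM,DC}. We prove them in the form that we need.

\begin{lemma}\label{l:stable}
The least-squares estimator of a $\theta$-conditioned design is $5\theta$-stable.
\end{lemma}
\begin{proof}
By \eqref{design} and Markov's inequality, each of the bounds $\nm{f-f_n}_w \leq 4 \nm{f-f_n}$ and $\nm{1}_w \leq 4$ fails with probability at most $1/16$. Hence both hold, together with \eqref{cond}, with probability at least $3/4$. In this event $\hat f - f_n$ is the discrete orthogonal projection of the vector $((f-f_n)(x_i) + e_i)_i$. Therefore
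\[
\nm{\hat f - f_n} \leq \theta \left( \nm{f-f_n}_w + \nm{1}_w \nm{e}_{\infty} \right) \leq 4 \theta \left( \nm{f-f_n} + \nm{e}_{\infty} \right),
\]
and the triangle inequality gives \eqref{stable}.
\end{proof}

\begin{lemma}\label{l:CS}
Let $V \subset L^2_{\varrho}(D)$ have dimension $n$.
\begin{enumerate}
\item[(a)] The i.i.d.\ design with $v = \cK_V/n$ and $m \geq 8 n \log(8n)$ is $\sqrt{2}$-conditioned for $V$.
\item[(b)] There is a $2$-conditioned design for $V$ with $\bbE \sum_i g(x_i) = 2500 \int_D g \, \cK_V \D \varrho$ for all $g \geq 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_i \in \bbR^n$ be $\sqrt{w_i}$ times the vector of values of an orthonormal basis at $x_i$. Then $|u_i|^2 = n/m$ and $\bbE \sum_i u_i u_i^{\top} = I$. By the matrix Chernoff bound \cite[Thm.\ 1.1]{Tropp}, the inequality $\sum_i u_i u_i^{\top} \succeq I/2$ fails with probability at most $n \exp(-m/(8n)) \leq 1/8$. This is (a).

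For (b) we use the following consequence of \cite{MSS}, given in \cite[Cor.\ B]{NOU} and \cite[Lem.\ 4]{DC}. If $|u_i|^2 \leq \delta < \lambda$ and $\sum_i u_i u_i^{\top} \succeq \lambda I$, then the indices can be split into two parts, on each of which $2 \sum u_i u_i^{\top} \succeq (\lambda - 5 \sqrt{\delta \lambda}) I$.

Start from (a) with $m = 2500 \cdot 2^J n$ and $J$ sufficiently large. Then, $J$ times in succession, split the points, keep one part by the toss of a fair coin and double its weights. If the event in (a) fails, split arbitrarily. Otherwise use the splitting above, with $\delta_j = 2^{j-J}/2500$, $\lambda_0 = 1/2$ and $\lambda_{j+1} = \lambda_j - 5 \sqrt{\delta_j \lambda_j}$. Since $5 \sum_{j<J} \sqrt{\delta_j/2} < 1/4$, all $\lambda_j$ exceed $1/4$, which gives \eqref{cond} with $\theta = 2$. Given the initial sample, each point survives with probability $2^{-J}$. This yields \eqref{design} and the stated identity.
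\end{proof}

\subsection{Main example and intuition}\label{ss:example}

In the main example, $D = (-1,1)^d$, $\varrho$ is the uniform probability measure and
\begin{equation}\label{cost}
c(x) = \sum_{j=1}^{s} (1-t_j^2)^{-\alpha}, \quad x = (t_1,\ldots,t_d),
\end{equation}
for some $1 \leq s \leq d$. For $s = d$ this is comparable to $\mathrm{dist}(x,\partial D)^{-\alpha}$. We fix $\kappa \geq 10 \cdot 9^s$.

For $i \in \bbN = \{1,2,\ldots\}$, let $\phi_i$ be the orthonormal Legendre polynomial of degree $i-1$, and put $\phi_{\nu}(x) = \prod_j \phi_{\nu_j}(t_j)$. A set $\Lambda \subset \bbN^d$ is \emph{lower} if $\nu \in \Lambda$ and $\nu' \leq \nu$ componentwise imply $\nu' \in \Lambda$. We take $\cP = \mathrm{span} \{ \phi_{\nu} : \nu \in \Lambda \}$ for a lower set of size $n$. We use the classical bounds
\begin{equation}\label{leg}
|\phi_i(t)|^2 \leq \min \left\{ 2i-1, \frac{2}{\sqrt{1-t^2}} \right\}, \qquad
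\sum_{i=1}^{r} |\phi_i(t)|^2 \gtrsim \frac{r}{\sqrt{1-t^2} + 1/r},
\end{equation}
valid for all $t \in (-1,1)$ and $i,r \in \bbN$ (see \cite[\S 2.2.2 and Rem.\ 5.21]{ABW} and \cite[\S 6.3]{Nevai}). The first implies that
\begin{equation}\label{nik}
\nm{p}_{\infty} \leq r \nm{p} \quad \text{for univariate polynomials $p$ of degree less than $r$}.
\end{equation}

To see what changes when $d \geq 2$, suppose that $\cP$ is spanned by the polynomials of degree less than $k$ in $t_1$ and by $N \gg k^2$ functions of the other variables. Some element $q$ of the first kind is concentrated in the slab $1 - t_1 \lesssim k^{-2}$. This slab must therefore be visited, at a cost of about $k^{2\alpha}$ per visit. Christoffel sampling visits it at least about $N/k^2$ times, mostly on behalf of functions that could be learned cheaply elsewhere. With independent points these visits cannot simply be dropped, because the $N$ other functions can cancel $q$ at a few scattered points while remaining small overall. Suppose, however, that each visit is accompanied by a cheaper one that differs only in $t_1$. The difference of the two values does not involve the $N$ other functions at all, and a bounded number of visits suffices.

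\section{Lower bounds for arbitrary subspaces}\label{s:general}

Throughout this section, $D$, $\varrho$, $\cP$ and $c$ are arbitrary.

\subsection{Arbitrary methods}

Our first bound says that a method must pay for each direction in $\cP$ that is concentrated in an expensive region. It uses exact data only.

\begin{lemma}\label{l:lower}
Let $h_1,\ldots,h_N$ be orthonormal functions, each within distance $1/(24\kappa)$ of $\cP$. Suppose that $c(x) \geq b_i > 0$ whenever $h_i(x) \neq 0$. Then $\Copt \geq (b_1 + \cdots + b_N)/8$.
\end{lemma}
\begin{proof}
Put $b = \sum_i b_i$ and $\mathsf{B} = \mathrm{diag}(b_i)$. Run a $\kappa$-stable method with $e = 0$ on $f = \sum_i \sqrt{b_i} \xi_i h_i$, where $\xi$ is a standard Gaussian vector independent of the seed. An evaluation at $x$ returns $\ip{\xi}{u(x)}$, where $u(x) = (\sqrt{b_i} h_i(x))_i$. Let $\Pi$ be the orthogonal projection onto the span of $u(x_1),\ldots,u(x_m)$. Conditionally on the seed and the data, $\xi$ is Gaussian with covariance $I - \Pi$. This follows by induction on the number of evaluations, since the next point and the decision to stop are determined by the seed and the earlier data.

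Order the points by increasing cost and apply Gram--Schmidt to the vectors $u(x_j)$. The unit vector contributed by $x_j$, if there is one, is supported on $\{ i : b_i \leq c(x_j) \}$. Hence $\mathrm{tr}(\mathsf{B} \Pi) \leq \Ctot$, and the conditional covariance of $f$ has trace at least $b - \Ctot$.

A Gaussian vector $Z$ with arbitrary mean and covariance eigenvalues $\lambda_i$ satisfies
\[
\bbP ( \nm{Z}^2 \leq a ) \leq \mathrm{e} \, \bbE \exp(-\nm{Z}^2/a) \leq \mathrm{e} \prod_i (1 + 2\lambda_i/a)^{-1/2} \leq \mathrm{e} \Big( \frac{2}{a} \sum_i \lambda_i \Big)^{-1/2}.
\]
Applying this conditionally to $Z = f - \hat f$ gives
\[
\bbP \left( \nm{f - \hat f}^2 \leq b/144 \text{ and } \Ctot \leq b/2 \right) \leq \mathrm{e}/12 < 1/4.
\]
On the other hand, $\bbE \nm{f - f_n}^2 \leq b/(24\kappa)^2$, so $\kappa^2 \nm{f-f_n}^2 > b/144$ has probability at most $1/4$. By \eqref{stable}, $\nm{f - \hat f}^2 \leq b/144$ then has probability at least $1/2$. Thus $\bbP(\Ctot > b/2) \geq 1/4$, and $\Cexp \geq b/8$.
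\end{proof}

For $c \equiv 1$ and an orthonormal basis of $\cP$, the lemma gives $\Copt \geq n/8$. By Lemma \ref{l:CS}(a), our three quantities then differ by at most a factor of order $\log(2n)$ when $\kappa \geq 10$.

\subsection{A converse to the general recipe}

\begin{theorem}\label{t:converse}
Suppose that the i.i.d.\ design with $m$ points and density $v$ is $\theta$-conditioned for $\cP$, and let
\[
\Omega = \left\{ x \in D : m v(x) \geq \frac{\cK(x)}{64 \theta^2} \right\}.
\]
Then $\nm{q} \leq 6 \theta \nm{q \bbI_{\Omega}}$ for all $q \in \cP$, and $\Cexp \geq (64 \theta^2)^{-1} \int_{\Omega} c \, \cK \D \varrho$.
\end{theorem}
\begin{proof}
The second claim holds because $\Cexp = \int_D c \, m v \D \varrho$. For the first, put $\eta = 1/(64\theta^2)$ and let $\nm{q} = 1$. Let $K$ be the reproducing kernel of $\cP$, so that $\nm{K(\cdot,x)}^2 = K(x,x) = \cK(x) \geq 1$. Define
\[
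\zeta_i = \bbI_{\Omega^c}(x_i) \, q(x_i) \frac{K(\cdot,x_i)}{\cK(x_i)} \in \cP, \qquad p = q - \sum_{i=1}^{m} \zeta_i .
\]
The $\zeta_i$ are i.i.d.\ and $m \bbE \nm{\zeta_1}^2 = \int_{\Omega^c} m v q^2 / \cK \D \varrho \leq \eta$. Moreover, $m \bbE \zeta_1$ is the orthogonal projection onto $\cP$ of $\bbI_{\Omega^c} m v q / \cK$, so its norm is at most $\eta$. Hence, for every fixed $I \subseteq \{1,\ldots,m\}$,
\begin{equation}\label{zeta}
\bbE \Big\| \sum_{i \in I} \zeta_i \Big\|^2 \leq \eta + \eta^2 \leq 2 \eta .
\end{equation}
In particular, $\nm{p} < 1/2$ has probability at most $8 \eta \leq 1/8$.

Since $\zeta_j(x_j) = (q \bbI_{\Omega^c})(x_j)$, the number $p(x_j)$ is the value at $x_j$ of $q \bbI_{\Omega} - \sum_{i \neq j} \zeta_i$. This function is independent of $x_j$. Integrating first over $x_j$ and then using \eqref{zeta}, we get
\[
\bbE \nm{p}^2_w \leq \frac1m \sum_{j=1}^{m} \bbE \Big\| q \bbI_{\Omega} - \sum_{i \neq j} \zeta_i \Big\|^2 \leq 2 \nm{q \bbI_{\Omega}}^2 + 4 \eta .
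\]
So $\nm{p}_w^2$ exceeds twice the right-hand side with probability at most $1/2$, while \eqref{cond} fails with probability at most $1/8$. Some outcome avoids all three exceptional events, and for it
\[
1/4 \leq \nm{p}^2 \leq \theta^2 \nm{p}_w^2 \leq 4 \theta^2 \nm{q \bbI_{\Omega}}^2 + 1/8 .
\]
Therefore $\nm{q \bbI_{\Omega}}^2 \geq 1/(32 \theta^2)$.
\end{proof}

Thus every well-conditioned i.i.d.\ design dominates a multiple of the Christoffel function on a set with bounded Remez constant. Up to a logarithm and powers of $\theta$, this is the sufficient condition of \cite[Thm.\ 2]{Adcock}.

\section{Recovery using multivariate polynomials}\label{s:poly}

We now turn to the main example of \S \ref{ss:example}.

\subsection{Two univariate estimates}

The lower bounds use a Fej\'er kernel concentrated at an endpoint.

\begin{lemma}\label{l:needle}
For each $r \in \bbN$ there is a polynomial $q_r$ of degree less than $r$ such that $\nm{q_r} = 1$, $\nm{q_r}_{\infty} \leq r$ and $\nm{q_r \bbI_{\{1-t > L/r^2\}}}^2 \leq 2/L$ for all $L > 0$.
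\end{lemma}
\begin{proof}
Let $F(t) = (1 - T_r(t))/(r^2 (1-t))$, where $T_r$ is the Chebyshev polynomial of degree $r$. Then $F(1) = 1$, so $\nm{F} \geq 1/r$ by \eqref{nik}. Hence $q_r = F/\nm{F}$ satisfies $|q_r(t)| \leq 2/(r(1-t))$. Integrating the square of this bound gives the last claim, and \eqref{nik} gives $\nm{q_r}_{\infty} \leq r$.
\end{proof}

The upper bound uses an invertible operator that suppresses $\phi_r$ within distance $r^{-2}$ of the endpoints, for all $r$ at once. Write $\sigma(t) = 1 - |t|$. If $\sigma(t) < 1/4$, let $\tau(t)$ be the point of the same sign as $t$ with $\sigma(\tau(t)) = 4 \sigma(t)$. Define $Sg(t) = g(\tau(t))$ for such $t$, and $Sg(t) = 0$ otherwise. Now set
\begin{equation}\label{U}
U = \prod_{i=0}^{\infty} (I - 4^{-i} S) = \sum_{l=0}^{\infty} a_l S^l, \qquad \text{where} \quad \sum_{l=0}^{\infty} |a_l| = \prod_{i=0}^{\infty} (1 + 4^{-i}) \leq 3 .
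\end{equation}
Call $l$ \emph{admissible} for $t$ if $l = 0$ or $4^l \sigma(t) < 1$. Then $Ug(t)$ is the sum of $a_l g(\tau^l(t))$ over the admissible $l$, of which there are at most $H(t) := 1 + \log(1/\sigma(t))$.

\begin{lemma}\label{l:U}
We have $\nm{Ug} \geq \nm{g}/3$ for all $g \in L^2_{\varrho}(-1,1)$. Moreover, for $\alpha > 1/2$ and $r \in \bbN$,
\[
\int H |U \phi_r|^2 \D \varrho \lesssim 1, \qquad \int \sigma^{-\alpha} |U \phi_r|^2 \D \varrho \lesssim_{\alpha} r^{2\alpha-1} .
\]
\end{lemma}
\begin{proof}
A change of variables gives $\nm{Sg} = \nm{g}/2$. So the product \eqref{U} converges in operator norm, and the first claim follows from $\prod_{i \geq 0} (1 - 4^{-i}/2) \geq 1 - \sum_{i \geq 0} 4^{-i}/2 = 1/3$.

For $\beta \in \bbR$ put $[g]_{\beta} = \sup_t \sigma(t)^{-\beta} |g(t)|$, and note that $[Sg]_{\beta} \leq 4^{\beta} [g]_{\beta}$. Taking $\beta = -1/4$ and using \eqref{leg}, \eqref{U} and $1-t^2 \geq \sigma(t)$, we obtain
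\begin{equation}\label{U1}
|U \phi_r|^2 \leq 18 \, \sigma^{-1/2} .
\end{equation}
This gives the first integral bound.

Next, let $J = \lceil \alpha \rceil$ and write $U = U'' U'$, where $U'$ is the product of the factors with $i < J$. We claim that
\begin{equation}\label{U2}
|U' \phi_r(t)| \leq 3 \sqrt{2r} \left( 4^J r^2 \sigma(t) \right)^J .
\end{equation}
If $4^J \sigma(t) \geq 1$, this follows from $\nm{\phi_r}_{\infty} \leq \sqrt{2r}$. Otherwise $l = 0,\ldots,J$ are all admissible for $t$, and therefore
\[
(U' \sigma^j)(t) = \sigma(t)^j \prod_{i < J} (1 - 4^{j-i}) = 0, \quad j = 0,\ldots,J-1 .
\]
So we may subtract from $\phi_r$ its Taylor polynomial of degree $J-1$ at the endpoint nearest to $t$. At each of the points $\tau^l(t)$, $l \leq J$, the remainder is at most $\nm{\phi_r^{(J)}}_{\infty} (4^J \sigma(t))^J$ in absolute value. Markov's polynomial inequality gives $\nm{\phi_r^{(J)}}_{\infty} \leq r^{2J} \sqrt{2r}$, and \eqref{U2} follows.

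Finally, $[U'' g]_J \leq \prod_{i \geq J} (1 + 4^{J-i}) [g]_J \leq 3 [g]_J$. Hence $|U \phi_r|^2 \lesssim r (r^2 \sigma)^{2J}$. Together with \eqref{U1}, this yields
\[
\int \sigma^{-\alpha} |U \phi_r|^2 \D \varrho \lesssim r^{4J+1} \int_0^{r^{-2}} \sigma^{2J - \alpha} \D \sigma + \int_{r^{-2}}^{1} \sigma^{-\alpha - 1/2} \D \sigma \lesssim r^{2\alpha-1} . \qedhere
\]
\end{proof}

\subsection{The optimal cost}

\begin{theorem}\label{t:opt}
Consider the main example with $\alpha > 1/2$ and $\kappa \geq 10 \cdot 9^s$. For every $d \geq s$ and every finite lower set $\Lambda \subset \bbN^d$,
\[
A(\Lambda) \lesssim_{\alpha,s,\kappa} \Copt \lesssim_{\alpha,s} A(\Lambda),
\]
where $A(\Lambda)$ is as in \eqref{AB}. The upper bound is attained by least squares with a $(2 \cdot 9^s)$-conditioned design that does not depend on $\alpha$.
\end{theorem}
\begin{proof}
We begin with the upper bound. Let $\mathbf{U}$ be the operator that applies $U$ in each of $t_1,\ldots,t_s$. For $l \in \{0,1,\ldots\}^s$, put $a_l = a_{l_1} \cdots a_{l_s}$ and
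\[
x^{(l)} = \left( \tau^{l_1}(t_1), \ldots, \tau^{l_s}(t_s), t_{s+1}, \ldots, t_d \right).
\]
The \emph{cluster} of $x$ consists of the points $x^{(l)}$ for which each $l_j$ is admissible for $t_j$. Then $\mathbf{U} g(x) = \sum_l a_l g(x^{(l)})$, the sum being over the cluster, and $\sum_l |a_l| \leq 3^s$. Lemma \ref{l:U} and Fubini's theorem give $\nm{g} \leq 3^s \nm{\mathbf{U} g}$. Hence $V = \mathbf{U} \cP$ has dimension $n$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{KV}
\cK_V \leq 9^s \sum_{\nu \in \Lambda} |\mathbf{U} \phi_{\nu}|^2 .
\end{equation}

Let $(x_i,w_i')$ be the design of Lemma \ref{l:CS}(b) for $V$. Replace each $x_i$ by its cluster, and give $x_i^{(l)}$ the weight $3^{-s} |a_l| w_i'$. Write $\nm{\cdot}_w$ for the resulting discrete seminorm. Since $S$ is a contraction, $\bbE \nm{g}_w^2 \leq 3^{-s} \sum_l |a_l| \nm{g}^2 \leq \nm{g}^2$, so this is a design. The Cauchy--Schwarz inequality gives $\sum_i w_i' |\mathbf{U} p(x_i)|^2 \leq 9^s \nm{p}_w^2$. Therefore, with probability at least $7/8$,
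\[
\nm{p} \leq 3^s \nm{\mathbf{U} p} \leq 2 \cdot 3^s \Big( \sum_i w_i' |\mathbf{U} p(x_i)|^2 \Big)^{1/2} \leq 2 \cdot 9^s \nm{p}_w, \quad \forall p \in \cP .
\]
By Lemma \ref{l:stable}, the estimator is $\kappa$-stable.

Since $\sum_{l \geq 0} 4^{-\alpha l} \leq 2$, evaluating $f$ on the cluster of $x$ costs at most
\[
\tilde c(x) = 2 \sum_{j \leq s} \sigma(t_j)^{-\alpha} \prod_{i \leq s,\ i \neq j} H(t_i) .
\]
By Lemma \ref{l:CS}(b) and \eqref{KV}, $\Cexp \lesssim \sum_{\nu \in \Lambda} \int_D \tilde c \, |\mathbf{U} \phi_{\nu}|^2 \D \varrho$. The integral of the $j$th term of $\tilde c$ against $|\mathbf{U} \phi_{\nu}|^2$ is a product of univariate integrals. By Lemma \ref{l:U}, its $j$th factor is $O(\nu_j^{2\alpha-1})$ and the other factors with $i \leq s$ are $O(1)$. The factors with $i > s$ equal one. Thus $\Cexp \lesssim A(\Lambda)$.

For the lower bound it suffices, by symmetry, to show that $\Copt \gtrsim \sum_{\nu \in \Lambda} \nu_1^{2\alpha-1}$. Let $L = \lceil 3 (24 \kappa)^2 \rceil$. For $r \in \{1, L, L^2, \ldots\}$ the sets
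\[
E_r = \left\{ t \in (-1,1) : L^{-1} r^{-2} < 1 - t \leq L r^{-2} \right\}
\]
are disjoint, and Lemma \ref{l:needle} gives $\nm{q_r \bbI_{E_r^c}}^2 \leq 2/L + 1/(2L) \leq (24 \kappa)^{-2}$. The distance from $h_r = q_r \bbI_{E_r} / \nm{q_r \bbI_{E_r}}$ to the span of $q_r$ equals $\nm{q_r \bbI_{E_r^c}}$.

Consider the functions $h_r \otimes \phi_{\nu'}$ with $(r,\nu') \in \Lambda$ and $r$ a power of $L$. They are orthonormal. Each is within $1/(24\kappa)$ of $\cP$, because $\Lambda$ is lower and so $q_r \otimes \phi_{\nu'} \in \cP$. Wherever such a function is nonzero, $c \geq (r^2/(2L))^{\alpha}$. Lemma \ref{l:lower} now shows that $\Copt \gtrsim \sum r^{2\alpha}$, the sum being over these pairs $(r,\nu')$. For fixed $\nu'$, let $\{1,\ldots,k\}$ be the set of $i$ with $(i,\nu') \in \Lambda$. If nonempty, it contains a power $r$ of $L$ with $r > k/L$, and then $r^{2\alpha} \geq L^{-2\alpha} \sum_{i \leq k} i^{2\alpha-1}$. Summing over $\nu'$ completes the proof.
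\end{proof}

For $d = 1$ this gives $\Copt \asymp_{\alpha,\kappa} n^{2\alpha}$. So the exponent found in \cite{Adcock} is optimal among all stable methods, and the logarithm can be removed. The only nonconstructive step above is the halving. Using Lemma \ref{l:CS}(a) instead gives i.i.d.\ \emph{clusters}, at the price of a factor $\log(2n)$.

\subsection{The cost of i.i.d.\ least squares}

\begin{theorem}\label{t:ls}
Consider the main example with $\alpha > 1$ and $\kappa \geq 10 \cdot 9^s$. For every lower set $\Lambda \subset \bbN^d$ of size $n$,
\[
B(\Lambda) \lesssim_{\alpha,d,\kappa} \Cls \lesssim_{\alpha,s} B(\Lambda) \log(2n),
\]
where $B(\Lambda)$ is as in \eqref{AB}.
\end{theorem}
\begin{proof}
The upper bound follows the recipe of \cite{Adcock}. Put $\delta_j = 1/(2 s k_j^2)$ and $\Omega = \{ x : \sigma(t_j) > \delta_j,\ j \leq s \}$. Applying \eqref{nik} in one variable at a time gives $\nm{p \bbI_{\Omega^c}}^2 \leq \sum_{j \leq s} \delta_j k_j^2 \nm{p}^2 = \nm{p}^2/2$ for $p \in \cP$. Hence $V = \bbI_{\Omega} \cP$ has dimension $n$ and $\cK_V \leq 2 \bbI_{\Omega} \cK$. The design of Lemma \ref{l:CS}(a) for $V$, with $m = \lceil 8 n \log(8n) \rceil$, is $2$-conditioned for $\cP$. By \eqref{leg},
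\begin{equation}\label{lsupper}
\Cexp \leq \frac{2m}{n} \int_{\Omega} c \, \cK \D \varrho \lesssim \log(2n) \sum_{j \leq s} \sum_{\nu \in \Lambda} \int_{\delta_j}^{1} \sigma^{-\alpha} \min \{ \nu_j, \sigma^{-1/2} \} \D \sigma .
\end{equation}
As $\alpha > 1$, the last integral is $O(\nu_j k_j^{2\alpha-2})$, which proves the upper bound.

Conversely, take any $(\kappa/5)$-conditioned i.i.d.\ design and let $\Omega$ be the set of Theorem \ref{t:converse}. By symmetry, it suffices to bound $\Cexp$ below by the term $j = 1$ of $B(\Lambda)$. Put $k = k_1$, $L = 16 \kappa^2$ and $E = \{ x \in D : 1 - t_1 \leq L/k^2 \}$. The function $q(x) = q_k(t_1)$ belongs to $\cP$, so Theorem \ref{t:converse} and Lemma \ref{l:needle} give
\[
\frac{1}{4\kappa^2} \leq \nm{q \bbI_{\Omega}}^2 \leq k^2 \varrho(\Omega \cap E) + \frac{1}{8 \kappa^2} .
\]
Thus $\varrho(\Omega \cap E) \gtrsim k^{-2}$.

Now let $x \in E$. For $r \leq k$ we have $\sqrt{1-t_1^2} \leq \sqrt{2L}/r$, and so \eqref{leg} gives $\sum_{i \leq r} |\phi_i(t_1)|^2 \gtrsim r^2 \geq \sum_{i \leq r} i$. It also gives $\sum_{i \leq r} |\phi_i(t_j)|^2 \gtrsim \sum_{i \leq r} 1$ for all $r$ and $j$. Every line parallel to a coordinate axis meets $\Lambda$ in an initial segment. We may therefore apply these inequalities one coordinate at a time, to obtain
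\[
\cK(x) = \sum_{\nu \in \Lambda} \prod_{j \geq 1} |\phi_{\nu_j}(t_j)|^2 \gtrsim \sum_{\nu \in \Lambda} \nu_1 \prod_{j \geq 2} |\phi_{\nu_j}(t_j)|^2 \gtrsim \cdots \gtrsim \sum_{\nu \in \Lambda} \nu_1 .
\]
Since $c \gtrsim k^{2\alpha}$ on $E$, Theorem \ref{t:converse} yields $\Cexp \gtrsim \int_{\Omega \cap E} c \, \cK \D \varrho \gtrsim k^{2\alpha-2} \sum_{\nu \in \Lambda} \nu_1$.
\end{proof}

The optimal method pays $\nu_j \cdot \nu_j^{2\alpha-2}$ for the index $\nu$ in direction $j$, whereas i.i.d.\ least squares pays $\nu_j \cdot k_j^{2\alpha-2}$. Every basis function is charged at a rate set by the highest degree present. We next find how large the discrepancy can be.

\begin{corollary}\label{c:gap}
Consider the main example with $\alpha > 1$ and $\kappa \geq 10 \cdot 9^s$, and let
\[
\gamma = \begin{cases} (1-1/\alpha)(1-1/d) & s = d, \\ 1 - 1/\alpha & s < d. \end{cases}
\]
Then, for $n \geq 2$ and with the maximum taken over lower sets in $\bbN^d$,
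\[
n^{\gamma} \lesssim_{\alpha,d,\kappa} \max_{|\Lambda| \leq n} \frac{\Cls}{\Copt} \lesssim_{\alpha,s,\kappa} n^{\gamma} \log(2n) .
\]
\end{corollary}
\begin{proof}
By Theorems \ref{t:opt} and \ref{t:ls}, we need only estimate $B/A$. For the upper bound we may assume that $|\Lambda| = n$. Define $\rho \geq 1$ by $A = n \rho^{2\alpha-1}$. H\"older's inequality gives $\sum_{\nu \in \Lambda} \nu_j \leq n \rho$ for $j \leq s$. Also $A \geq \sum_{i \leq k_j} i^{2\alpha-1} \geq k_j^{2\alpha}/(2\alpha)$. Hence
\[
B/A \lesssim A^{-1/\alpha} n \rho = (n/\rho)^{1-1/\alpha} .
\]
This settles the case $s < d$. If $s = d$, note that at least $n/2$ indices have an entry larger than $(n/2)^{1/d}$. So $\rho \gtrsim n^{1/d}$, as required.

For the lower bound with $s = d$, let $\ell = \lfloor (n/2)^{1/d} \rfloor$ and take a cube with one long axis attached:
\[
\Lambda = \{1,\ldots,\ell\}^d \cup \{ (i,1,\ldots,1) : i \leq k \}, \qquad k = \lfloor \ell^{1 + (d-1)/(2\alpha)} \rfloor .
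\]
Since $\ell \leq k \leq \ell^d$, we have $|\Lambda| \leq n$. Moreover, $A \lesssim \ell^{d+2\alpha-1} + k^{2\alpha} \lesssim k^{2\alpha}$ and $B \geq k^{2\alpha-2} \ell^{d+1}/2$. Therefore $B/A \gtrsim \ell^{d+1}/k^2 \geq \ell^{(d-1)(1-1/\alpha)} \gtrsim n^{\gamma}$.

For $s < d$, let $N = \lfloor n/2 \rfloor$ and $k = \lfloor N^{1/(2\alpha)} \rfloor$, and take the union of $\{ (i,1,\ldots,1) : i \leq k \}$ and $\{ (1,\ldots,1,i) : i \leq N \}$. Then $A \lesssim N$ and $B \geq k^{2\alpha-2} N \gtrsim N^{2-1/\alpha}$.
\end{proof}

For instance, on the square with $s = \alpha = 2$, the first example has $\Copt \asymp_{\kappa} n^{5/2}$, while $\Cls \gtrsim_{\kappa} n^{11/4}$.

\begin{remark}
The restriction $\alpha > 1$ is needed for a polynomial gap. For $1/2 < \alpha < 1$ the last integral in \eqref{lsupper} is $O(\nu_j^{2\alpha-1})$, and for $\alpha = 1$ it is $O(\nu_j \log(2n))$. In these cases $\Cls/\Copt$ is $O(\log(2n))$ and $O(\log^2(2n))$, respectively.
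\end{remark}

\subsection{Independent samples with arbitrary estimators}

One may ask whether the loss is due to the estimator or to the independence of the points. In high dimensions, independence alone is enough to cause it. Our example has one expensive parameter and is affine in all the others.

\begin{theorem}\label{t:ind}
Consider the main example with $s = 1$, $\alpha > 1$ and $\kappa \geq 90$. Given $N \in \bbN$, let $d = N+1$, $k = \lfloor N^{1/(2\alpha)} \rfloor$ and
\[
\cP = \mathrm{span} \{ 1, t_1, \ldots, t_1^{k-1}, \ t_2, \ldots, t_{d} \}, \qquad n = N + k .
\]
Then
\[
\Copt \asymp_{\alpha,\kappa} n, \qquad \Cind \gtrsim_{\alpha,\kappa} \frac{n^{2-1/\alpha}}{\log(2n)} .
\]
Conversely, $\Cind \lesssim_{\alpha,\kappa} \Copt \cdot n^{1-1/\alpha} \log(2n)$ for every lower set of size $n$ in any dimension.
\end{theorem}
\begin{proof}
The space $\cP$ comes from a lower set with $A(\Lambda) \asymp k^{2\alpha} + N \asymp n$, so Theorem \ref{t:opt} gives the first claim. The last claim follows from $\Cind \leq \Cls$ and Corollary \ref{c:gap}, whose upper constant does not depend on $d$.

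It remains to bound $\Cind$ from below. Since $\Cind \geq \Copt$, we may assume that $N$ is large in terms of $\alpha$ and $\kappa$. Consider a $\kappa$-stable method with independent points $x_1,\ldots,x_m$, and let $\lambda$ be the sum of their densities. Then $\Cexp = \int_D c \lambda \D \varrho \geq m$, so we may also assume that $m \leq N^2$.

Write $x = (t_1,z)$ with $z \in (-1,1)^N$, let $z_i$ be the vector of the last $N$ coordinates of $x_i$, and put $q(x) = q_k(t_1)$. Define
\[
\eta = \frac{1}{6\kappa}, \qquad M = \frac{\eta^2 N}{48 \log N}, \qquad
\Omega = \{ \lambda > M \} \cup \Big\{ \Big| \frac{3 |z|^2}{N} - 1 \Big| > \frac{\eta}{k} \Big\}, \qquad h = q \bbI_{\Omega} .
\]
We construct a polynomial that mimics $h$ on the sample, deduce that $h$ cannot be small, and then bound the cost.

\emph{Step 1.} Define the independent random vectors $\zeta_i = (3/N) \bbI_{\Omega^c}(x_i) q(x_i) z_i$, and let
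\[
a = \sum_{i=1}^{m} (\zeta_i - \bbE \zeta_i), \qquad p(x) = q(x) - \ip{a}{z} .
\]
Linear functions of $z$ are orthogonal to $q$, so $\nm{p} \geq 1$. We claim that, with probability at least $1 - 2/N$,
\begin{equation}\label{mimic}
|p(x_j) - h(x_j)| \leq 3 \eta, \quad j = 1,\ldots,m .
\end{equation}
Indeed,
\[
p(x_j) - h(x_j) = \bbI_{\Omega^c}(x_j) q(x_j) \Big( 1 - \frac{3 |z_j|^2}{N} \Big) + \ip{\bbE \zeta_j}{z_j} - \sum_{i \neq j} \ip{\zeta_i - \bbE \zeta_i}{z_j} .
\]
The first term is at most $\eta$ in absolute value, since $|q| \leq k$. For the others, fix $u \in [-1,1]^N$. As $\lambda \leq M$ on $\Omega^c$,
\[
\ip{\bbE \zeta_j}{u}^2 \leq \bbE \ip{\zeta_j}{u}^2 \leq \frac{9M}{N^2} \int_D q^2 \ip{z}{u}^2 \D \varrho \leq \frac{3M}{N} \leq \eta^2 .
\]
This bounds the second term.

For the third, let $\Psi(y) = \mathrm{e}^y - 1 - y \geq 0$ and $\beta = \pm 4 \eta^{-1} \log N$. Every bounded random variable $Y$ satisfies $\log \bbE \mathrm{e}^{Y - \bbE Y} \leq \bbE \Psi(Y)$. Using this, and then $\sinh(y)/y \leq \exp(y^2/6)$ in each coordinate of $z$, we get
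\begin{align*}
\log \bbE \exp \Big( \beta \sum_{i \neq j} \ip{\zeta_i - \bbE \zeta_i}{u} \Big)
& \leq M \int_D \Psi \Big( \frac{3 \beta q \ip{z}{u}}{N} \Big) \D \varrho \\
& \leq M \int_D \Big( \exp \Big( \frac{3 \beta^2 q^2}{2N} \Big) - 1 \Big) \D \varrho \leq \frac{3 M \beta^2}{N} = \log N .
\end{align*}
The last inequality requires $3 \beta^2 k^2 \leq 2N$, which holds for large $N$ because $k^2 \leq N^{1/\alpha}$ and $\alpha > 1$. Since $z_j$ is independent of $(\zeta_i)_{i \neq j}$, we may condition on it and take $u = z_j$. By Markov's inequality, the third term exceeds $\eta$ in absolute value with probability at most $2 N \mathrm{e}^{-|\beta| \eta} = 2 N^{-3}$. A union bound over $j$ proves \eqref{mimic}.

\emph{Step 2.} For $\xi \in \bbR^N$, let $f_{\xi} = q + \ip{\xi}{z}$ and $g_{\xi} = h + \ip{\xi}{z}$. Then $f_{\xi} \in \cP$, and $g_{\xi}$ is within $\nm{h}$ of $\cP$. Since $f_{\xi} - g_{\xi + a} = p - h$, in the event \eqref{mimic} the exact data of $f_{\xi}$ are also data of $g_{\xi+a}$ with $\nm{e}_{\infty} \leq 3 \eta$.

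We cannot apply \eqref{stable} to $g_{\xi+a}$ directly, because $a$ depends on the seed $\omega$. So let $\xi$ be a centred Gaussian vector with covariance $R^2 I$, independent of $\omega$. By Fubini's theorem, \eqref{stable} holds for $f_{\xi}$ with probability at least $3/4$, and likewise for $g_{\xi}$. The vector $a = a(\omega)$ is bounded, so the total variation distance between the laws of $(\omega,\xi)$ and $(\omega,\xi + a)$ tends to zero as $R \to \infty$. For large $R$, \eqref{stable} therefore holds for $g_{\xi + a}$ with probability at least $2/3$.

As $1/4 + 1/3 + 2/N < 1$, there is an outcome in which \eqref{mimic} holds and \eqref{stable} holds for both $f_{\xi}$ and $g_{\xi+a}$. On their common data the method must return $\hat f = f_{\xi}$, and hence
\[
1 - \nm{h} \leq \nm{p - h} = \nm{\hat f - g_{\xi+a}} \leq \kappa ( \nm{h} + 3 \eta ) = \kappa \nm{h} + 1/2 .
\]
It follows that $\nm{h} \geq 1/(4\kappa)$.

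\emph{Step 3.} Let $L = 128 \kappa^2$ and $E = \{ x \in D : 1 - t_1 \leq L/k^2 \}$. Under $\varrho$, the variable $3|z|^2/N$ is independent of $t_1$, with mean one and variance $4/(5N)$. Lemma \ref{l:needle} and Chebyshev's inequality give
\[
\frac{1}{16 \kappa^2} \leq \nm{h}^2 \leq k^2 \varrho( E \cap \{ \lambda > M \} ) + \frac{1}{64 \kappa^2} + \frac{k^2}{\eta^2 N} .
\]
The last term tends to zero as $N \to \infty$, so $\varrho(E \cap \{ \lambda > M \}) \gtrsim k^{-2}$. On this set $c \lambda \gtrsim k^{2\alpha} M$. We conclude that $\Cexp \gtrsim k^{2\alpha-2} M \gtrsim N^{2-1/\alpha}/\log N$.
\end{proof}

\begin{remark}
The exponent $1-1/\alpha$ tends to one as $\alpha \to \infty$. If a constant factor in stability is conceded, no space and no cost function can give an exponent larger than one. To see this, take a $\kappa$-stable method with expected cost $C$, and let $\Omega = \{ c \leq 4C \}$ and $p \in \cP$. On the input $f = 0$, the method stays inside $\Omega$ with probability at least $3/4$. It then behaves identically on $f = p \bbI_{\Omega^c}$. For some such seed \eqref{stable} holds for both inputs, which gives $\nm{p \bbI_{\Omega^c}} \leq \kappa \nm{p \bbI_{\Omega}}$. Lemma \ref{l:CS}(a), applied to $\bbI_{\Omega} \cP$, now provides a $\sqrt{2}(\kappa+1)$-conditioned i.i.d.\ design of cost at most $4C \lceil 8 n \log(8n) \rceil$.
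\end{remark}

\section{Conclusions and open problems}\label{s:conclusions}

We have determined the optimal cost of stable polynomial recovery on every lower set, for the costs \eqref{cost} with $\alpha > 1/2$. For $\alpha > 1$ we also found the exact power of $n$ by which well-conditioned i.i.d.\ least squares can miss it. No choice of sampling measure avoids this loss, and in the high-dimensional example of Theorem \ref{t:ind} no choice of estimator does. Attaching cheaper companions to each sample point removes it.

Three questions remain open. First, Theorem \ref{t:ind} lets $d$ grow with $n$, and we do not know whether $\Cind/\Copt$ can grow polynomially for lower sets in a fixed dimension. Second, we have not determined the cost of i.i.d.\ least squares when only accuracy on exact data is required. Third, our clusters rely on the product structure of the cube, and it would be useful to have a counterpart for general domains.

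\begin{thebibliography}{99}

\bibitem{Adcock} Adcock, B.: Function recovery and optimal sampling in the presence of nonuniform evaluation costs. arXiv:2502.10613 (2025)

\bibitem{AdcockReview} Adcock, B.: Optimal sampling for least-squares approximation. arXiv:2409.02342 (2024)

\bibitem{ABW} Adcock, B., Brugiapaglia, S., Webster, C.G.: Sparse Polynomial Approximation of High-Dimensional Functions. SIAM (2022)

\bibitem{APS} Adcock, B., Platte, R.B., Shadrin, A.: Optimal sampling rates for approximating analytic functions from pointwise samples. IMA J. Numer. Anal. \textbf{39} (2019)

\bibitem{CP} Chen, X., Price, E.: Active regression via linear-sample sparsification. In: Conference on Learning Theory (2019)

\bibitem{CDKU} Chkifa, A., Dolbeault, M., Krieg, D., Ullrich, M.: Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719 (2026)

\bibitem{CM} Cohen, A., Migliorati, G.: Optimal weighted least-squares methods. SMAI J. Comput. Math. \textbf{3}, 181--203 (2017)

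\bibitem{DC} Dolbeault, M., Cohen, A.: Optimal pointwise sampling for $L^2$ approximation. J. Complexity \textbf{68} (2022). arXiv:2105.05545

\bibitem{Giles} Giles, M.B.: Multilevel Monte Carlo methods. Acta Numer. \textbf{24}, 259--328 (2015)

\bibitem{HNTW} Haji-Ali, A.-L., Nobile, F., Tempone, R., Wolfers, S.: Multilevel weighted least squares polynomial approximation. ESAIM Math. Model. Numer. Anal. \textbf{54} (2020)

\bibitem{HD} Hampton, J., Doostan, A.: Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression. Comput. Methods Appl. Mech. Engrg. \textbf{290}, 73--97 (2015)

\bibitem{KU} Krieg, D., Ullrich, M.: Function values are enough for $L_2$-approximation. Found. Comput. Math. \textbf{21} (2021)

\bibitem{MSS} Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. Ann. of Math. \textbf{182}, 327--350 (2015)

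\bibitem{Mohri} Mohri, C., Globerson, A., Kaplan, H., Koren, T., Mansour, Y.: Cost-aware learning. arXiv:2604.28020 (2026)

\bibitem{Nevai} Nevai, P.: Orthogonal Polynomials. Mem. Amer. Math. Soc. \textbf{18}, no.\ 213 (1979)

\bibitem{NOU} Nitzan, S., Olevskii, A., Ulanovskii, A.: Exponential frames on unbounded sets. Proc. Amer. Math. Soc. \textbf{144}, 109--118 (2016)

\bibitem{Oates} Oates, C.J., Karvonen, T., Teckentrup, A.L., Strocchi, M., Niederer, S.A.: Probabilistic Richardson extrapolation. arXiv:2401.07562 (2024)

\bibitem{PTK} Platte, R.B., Trefethen, L.N., Kuijlaars, A.B.J.: Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev. \textbf{53}, 308--318 (2011)

\bibitem{SU} Sonnleitner, M., Ullrich, M.: On the power of iid information for linear approximation. arXiv:2310.12740 (2023)

\bibitem{TWW} Traub, J.F., Wasilkowski, G.W., Wo\'zniakowski, H.: Information-Based Complexity. Academic Press (1988)

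\bibitem{Tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. \textbf{12}, 389--434 (2012)

\bibitem{XZ} Xu, Z., Zhang, X.: Stability of least squares approximation under random sampling. arXiv:2407.10221 (2024)

\end{thebibliography}

\end{document}
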